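# A Short Convergence Proof for Regret-Based Sensor Activation With Decreasing and Constant Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract—**Krishnamurthy, Maskery and Yin proposed a sensor activation algorithm based on regret matching with inertia. Their main convergence theorem concerns fixed targets, and hence a fixed finite game. It says that the empirical distribution of play follows a differential inclusion and approaches the correlated equilibria, almost surely for step size $1/n$ and weakly for a small constant step size. We give a short, self-contained proof that treats both step sizes at once, under the usual lower bound on the inertia parameter. The proof measures a path's failure to solve the inclusion by one continuous functional. Along the algorithm, this functional reduces to a telescoping sum and a martingale. No mixing estimate, block construction or general stochastic approximation theorem is used.

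**Index Terms—**Correlated equilibrium, differential inclusion, regret matching, sensor activation, stochastic approximation.

## I. INTRODUCTION

In the sensor network of Krishnamurthy, Maskery and Yin [1], each node repeatedly chooses whether to sleep or to activate. It changes its action with probability proportional to a running average of its regret. The main convergence result [1, Theorem 3.1] describes the collective outcome for fixed targets: the empirical distribution of joint actions follows a differential inclusion and tends to the set of correlated equilibria.

The theorem would be routine if each sensor drew its action from a stationary distribution of its switching matrix. Instead, the sensor takes a single step of the corresponding Markov chain. This chain changes with time, may be reducible, and mixes arbitrarily slowly as the regrets vanish.

The main idea of this paper is that mixing need not be estimated. If $z(t)$ is the running average of play, then $\dot z+z$ is the current distribution of play. If $P(z)$ is the transition matrix of the whole network, stationarity of current play is the equation

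$$(\dot z+z)\,(I-P(z))=0. \tag{1}$$

Our proof consists of three observations.

- Because of inertia, every stationary distribution of $P(z)$ is a mixture of products of the sensors' own stationary distributions. Thus (1) is the required inclusion.
- Along a solution of (1), the squared positive regret decays exactly as $e^{-2t}$.
- The algorithm satisfies the integrated form of (1) up to a small error. Since (1) is linear in $\dot z$, one integration by parts allows passage to the limit.

The closest earlier work is as follows. For step size $1/n$, convergence to correlated equilibria is the theorem of Hart and Mas-Colell [2], later generalized by Cahn [3]. The proof in [2] compares play on growing blocks with an auxiliary frozen chain, bounds differences of consecutive matrix powers, and applies a strong law along the times $\lfloor n^{5/3}\rfloor$. None of these steps is needed here. We do take from [2] the quadratic potential, the orthogonality identity (8) below, and the idea of exploiting the positive diagonal. The continuous-time Lyapunov argument is that of Benaïm, Hofbauer and Sorin [4], [5]. The proof in [1] is an outline that relies on their work and on the averaging theory of Kushner and Yin [6].

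The martingale we use is the standard one for identifying stationary distributions. It appears in the general theory of Markov noise developed in [6], by Borkar [7], and by Yaji and Bhatnagar [8], which allows reducible chains. That theory works with limits of measure-valued processes and with limit set theorems. Here the occupation measure is simply $\dot z+z$, so an elementary continuity argument suffices.

Section II states the algorithm, and Section III proves the theorem. Section IV concludes. The Appendix compares two ways of writing the inclusion. The separate moving-target result [1, Theorem 3.2] is not reproved, although Section III-C gives a qualitative statement for slow targets.

## II. DECENTRALIZED NODE ACTIVATION

### A. Utilities and Regrets

Sensor $l\in\{1,\dots,L\}$ has a finite action set $S^l$ and a utility $u^l:S\to\mathbb R$, where $S=\prod_l S^l$. In [1] each sensor has two actions. We allow any finite number, and arbitrary utilities.

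Write $x=(x^l,x^{-l})$ for a joint action. Let $\Delta=\Delta(S)$ be the set of probability row vectors on $S$, and let $e_x$ be the point mass at $x$. We use $|\cdot|$ for the Euclidean norm and $^+$ for the entrywise positive part. The instantaneous and average regret matrices are

$$H^l_{jk}(x)=\mathbf 1\{x^l=j\}\big(u^l(k,x^{-l})-u^l(x)\big),\qquad \theta^l(z)=\sum_x z(x)H^l(x).$$

The set of correlated equilibria is the nonempty compact set

$$\mathcal C=\{z\in\Delta:\ \theta^l(z)\le 0\text{ for every }l\}.$$

### B. Adaptive Filter for Sensor Activation

As in [1], [2], fix an inertia parameter $\mu$ such that

$$\mu>(|S^l|-1)\max_{x,j,k}|H^l_{jk}(x)|\quad\text{for every }l. \tag{2}$$

For $z\in\Delta$, define

$$P^l_{jk}(z)=\frac{\theta^l_{jk}(z)^+}{\mu}\quad(k\ne j),\qquad P^l_{jj}(z)=1-\sum_{k\ne j}P^l_{jk}(z). \tag{3}$$

By (2), $P^l(z)$ is a stochastic matrix with positive diagonal.

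**Algorithm 2.1 ([1]):** Use step sizes $\varepsilon_n=1/n$ or $\varepsilon_n=\varepsilon\in(0,1)$, for $n\ge1$. Start from any $X_0\in S$, with $z_0=e_{X_0}$. Repeat the following for $n\ge 0$.

1. *Action update:* Each sensor $l$ draws $X^l_{n+1}$ from row $X^l_n$ of $P^l(z_n)$. The draws are independent given the past.
2. *Average update:* Set $z_{n+1}=z_n+\varepsilon_{n+1}(e_{X_{n+1}}-z_n)$.

*Discussion of Algorithm 2.1:* Sensor $l$ stores only $\theta^l_n=\theta^l(z_n)$. By linearity, this obeys the local recursion $\theta^l_{n+1}=\theta^l_n+\varepsilon_{n+1}(H^l(X_{n+1})-\theta^l_n)$ used in [1]. For the network as a whole,

$$\mathbb E\,[\,e_{X_{n+1}}\mid X_0,\dots,X_n\,]=e_{X_n}P(z_n),\qquad P(z)=P^1(z)\otimes\cdots\otimes P^L(z). \tag{4}$$

The map $P$ is Lipschitz on $\Delta$.

## III. GAME THEORETIC ANALYSIS OF ALGORITHM 2.1

### A. Global Performance and the Limit Inclusion

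**Definition 3.1:** Let $t_0=0$ and $t_n=\varepsilon_1+\dots+\varepsilon_n$. Put $\bar z(t)=z_n$ for $t\in[t_n,t_{n+1})$, and $z^m(t)=\bar z(t_m+t)$ for $t\ge0$. For constant step size, we also write $z^\varepsilon=\bar z$.

Let $\nu^l(z)$ be the set of stationary distributions of $P^l(z)$. Equivalently, it consists of the $p\in\Delta(S^l)$ with

$$\sum_k p_k\,\theta^l_{kj}(z)^+=p_j\sum_k\theta^l_{jk}(z)^+\quad\text{for all }j.$$

Our limit inclusion is

$$\dot z\in N(z)-z,\qquad N(z)=\operatorname{co}\{p^1\otimes\cdots\otimes p^L:\ p^l\in\nu^l(z)\}. \tag{5}$$

A *solution* is an absolutely continuous $\Delta$-valued path that satisfies the inclusion almost everywhere. Let $\mathcal Z_T$ be the set of solutions of (5) on $[0,T]$. We write $\|\cdot\|$ for the uniform norm on $[0,T]$, and $d(\cdot,\mathcal Z_T)$ for distance in this norm.

Every solution of (5) solves, for all $l$ simultaneously, the inclusion [1, (17)]:

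$$\dot z\in\nu^l(z)\times\Delta(S^{-l})-z. \tag{6}$$

As in the theory [4], [6] on which [1] relies, we take the right side of (6) to be convex, so mixtures of the products $p\otimes\sigma$ are allowed. The Appendix shows that, for the two-action sensors of [1], convergence to the solution set also holds if mixtures are excluded.

### B. Convergence Analysis for Fixed Targets

We need three deterministic lemmas. The first identifies (5) with (1).

**Lemma 3.1:** $N(z)=\{\pi\in\Delta:\ \pi P(z)=\pi\}$.

*Proof:* Products of stationary distributions are stationary for $P(z)$, and so are their mixtures.

For the converse, write $P^l(z)=aI+(1-a)B$ with $0<a<1$ and $B$ stochastic. This shows that every eigenvalue of $P^l(z)$ other than $1$ has modulus less than $1$. The powers of $P^l(z)$ are bounded, so the eigenvalue $1$ has no nontrivial Jordan block. Hence the powers converge to a matrix $Q^l$, whose rows lie in $\nu^l(z)$. If $\pi P(z)=\pi$, then

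$$\pi=\lim_{n\to\infty}\pi P(z)^n=\sum_x\pi(x)\,Q^1(x^1,\cdot)\otimes\cdots\otimes Q^L(x^L,\cdot)\in N(z).\qquad\blacksquare$$

**Lemma 3.2:** Let $V^l(z)=|\theta^l(z)^+|^2$. Every solution $w$ of (5) satisfies

$$V^l(w(t))=e^{-2t}\,V^l(w(0)). \tag{7}$$

*Proof:* Take $p\in\nu^l(z)$ and $\sigma\in\Delta(S^{-l})$, and let $g_j$ be the expected utility of action $j$ against $\sigma$. By (3),

$$\langle\theta^l(z)^+,\theta^l(p\otimes\sigma)\rangle=\mu\sum_{j,k}p_jP^l_{jk}(z)(g_k-g_j)=\mu\,(pP^l(z)-p)\,g=0. \tag{8}$$

By linearity, $\langle\theta^l(z)^+,\theta^l(\pi)\rangle=0$ for every $\pi\in N(z)$. Taking $\pi=\dot w+w$ gives, almost everywhere,

$$\tfrac{d}{dt}V^l(w)=2\langle\theta^l(w)^+,\theta^l(\pi)-\theta^l(w)\rangle=-2V^l(w).\qquad\blacksquare$$

Fix $T>0$. Constants in $O(\cdot)$ depend only on $T$, $\mu$ and the game. Let $K$ be the set of absolutely continuous paths $w:[0,T]\to\Delta$ with $\dot w+w\in\Delta$ almost everywhere. Define the *residual* of $w\in K$ by

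$$R(w)=\max_{t\le T}\Big|\int_0^t(\dot w+w)(I-P(w))\,ds\Big|.$$

**Lemma 3.3:** For every $\eta>0$ there is $\delta>0$ such that $w\in K$ and $R(w)<\delta$ imply $d(w,\mathcal Z_T)<\eta$.

*Proof:* The set $K$ consists exactly of the 2-Lipschitz $\Delta$-valued paths for which every coordinate of $e^tw(t)$ is nondecreasing. It is therefore compact, by the Arzelà–Ascoli theorem. Lemma 3.1 gives $\mathcal Z_T=R^{-1}(0)$. So it suffices to prove that $R$ is continuous.

Let $v,w\in K$, and put $G(s)=I-P(w(s))$, a Lipschitz function with $\dot G=O(1)$. By integration by parts, the integrals defining $R(v)$ and $R(w)$ differ by

$$\int_0^t(\dot v+v)\big(P(w)-P(v)\big)\,ds+\Big[(v-w)G\Big]_0^t+\int_0^t(v-w)(G-\dot G)\,ds.$$

Each term is $O(\|v-w\|)$. $\blacksquare$

We can now prove the four assertions of [1, Theorem 3.1].

**Theorem 3.1:** Run Algorithm 2.1 in a fixed finite game, with $\mu$ satisfying (2). The following hold for every $T>0$.

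1. If $\varepsilon_n=1/n$, then $d(z^n,\mathcal Z_T)\to0$ almost surely. Moreover, almost surely, every subsequence of $(z^n)$ has a further subsequence that converges locally uniformly to a solution of (5), and hence of (6).
2. If $\varepsilon_n=1/n$, then $d(z_n,\mathcal C)\to0$ almost surely. In particular, $\sup_{t\ge0}d(z^n(q_n+t),\mathcal C)\to0$ almost surely whenever $q_n\to\infty$.
3. If $\varepsilon_n=\varepsilon$, then $d(z^\varepsilon,\mathcal Z_T)\to0$ in probability as $\varepsilon\to0$. Moreover, every sequence $\varepsilon\to0$ has a subsequence along which $z^\varepsilon$ converges weakly in $D[0,\infty)$ to a process whose paths solve (5), and hence (6).
4. If $\varepsilon_n=\varepsilon$ and $q_\varepsilon\to\infty$ as $\varepsilon\to0$, then $\sup_{0\le t\le T}d(z^\varepsilon(q_\varepsilon+t),\mathcal C)\to0$ in probability.

*Interpretation of Theorem 3.1:* An inclusion can have many solutions. Convergence to its trajectories in Parts 1 and 3 therefore has the customary meaning of [6]: the paths are relatively compact, and all their limits are solutions. Uniqueness of the limit is not asserted. In Part 4, $q_\varepsilon$ may grow at any rate.

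*Proof:*

*Step 1: The residual of the algorithm.* Fix $m\ge0$, and write $\alpha=\varepsilon_{m+1}$. Define $w\in K$ by $w(0)=z_m$ and

$$\dot w+w=e_{X_k}\quad\text{when }t_{k-1}<t_m+t<t_k,\qquad k>m.$$

During interval $k$, the path $w$ moves a fraction $1-e^{-\varepsilon_k}=\varepsilon_k+O(\varepsilon_k^2)$ of the way to $e_{X_k}$. The algorithm moves a fraction $\varepsilon_k$ of the way to the same point. Their distance therefore increases by at most $O(\varepsilon_k^2)$ per step, so $\|w-z^m\|=O(\alpha)$. In particular, $P(w)=P(z_k)+O(\alpha)$ on interval $k$.

For $t\le T$, choose $n$ with $t_n\le t_m+t<t_{n+1}$. Then

$$\begin{aligned}\int_0^t(\dot w+w)(I-P(w))\,ds&=\sum_{k=m+1}^n\varepsilon_k\,e_{X_k}(I-P(z_k))+O(\alpha)\\&=\sum_{k=m+1}^n\varepsilon_k(e_{X_k}-e_{X_{k+1}})+M_n-M_m+O(\alpha),\end{aligned}$$

where

$$M_n=\sum_{k=1}^n\varepsilon_k\big(e_{X_{k+1}}-e_{X_k}P(z_k)\big).$$

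Since the step sizes are nonincreasing, summation by parts bounds $\big|\sum_{k=m+1}^n\varepsilon_k(e_{X_k}-e_{X_{k+1}})\big|$ by $2\alpha$. Thus

$$R(w)\le\max_{n:\ t_m\le t_n\le t_m+T}|M_n-M_m|+O(\alpha). \tag{9}$$

*Step 2: Parts 1 and 3.* By (4), $M_n$ is a martingale, and its $k$th increment has norm at most $2\varepsilon_k$.

If $\varepsilon_k=1/k$, the martingale is bounded in $L^2$ and so converges almost surely. The right side of (9) then tends to zero as $m\to\infty$. By Lemma 3.3 and $\|w-z^m\|=O(\alpha)$,

$$d(z^m,\mathcal Z_T)\to0\quad\text{almost surely as }m\to\infty. \tag{10}$$

If $\varepsilon_k=\varepsilon$, Doob's inequality bounds the second moment of the maximum in (9) by $16T\varepsilon$, for every $m$. In the same way we obtain

$$\sup_m\ \mathbb P\{d(z^m,\mathcal Z_T)>\eta\}\to0\quad\text{as }\varepsilon\to0,\text{ for each }\eta>0. \tag{11}$$

These give the first assertions of Parts 1 and 3.

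Each $z^m$ is within $2\varepsilon_{m+1}$ of its linear interpolation. These interpolations lie in the set of 2-Lipschitz paths $[0,\infty)\to\Delta$, which is compact for locally uniform convergence. Convergent subsequences therefore exist, pathwise in Part 1 and in law in Part 3. Each $\mathcal Z_T$ is closed, so (10) and (11) for $T=1,2,\dots$ show that the limits are solutions.

*Step 3: Parts 2 and 4.* Fix $\eta>0$. The continuous function $\sum_lV^l$ on the compact set $\Delta$ vanishes exactly on $\mathcal C$. By (7), there is thus a time $\tau$ from which on every solution stays within $\eta$ of $\mathcal C$, whatever its starting point.

Given $q\ge\tau$, choose $m$ with $t_m\le q-\tau<t_{m+1}$. Then $[q,q+T]\subset t_m+[\tau,\tau+T+1]$, and so

$$\sup_{0\le t\le T}d(\bar z(q+t),\mathcal C)\le\eta+d(z^m,\mathcal Z_{\tau+T+1}).$$

For Part 2, let $q\to\infty$ and use (10). For Part 4, take $q=q_\varepsilon$ and use (11). Since $\eta$ is arbitrary, the proof is complete. $\blacksquare$

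### C. Estimated Utilities and Slowly Moving Targets

The proof tolerates small errors in the transition matrix. Suppose that the matrix actually used at time $k$ is $P_k$, and define $M_n$ with $P_k$ in place of $P(z_k)$. The only change is an additional term on the right side of (9):

$$\sum_{k:\ t_m<t_k\le t_m+T}\varepsilon_k\,|P_k-P(z_k)|. \tag{12}$$

*i) Estimated utilities and initial regrets:* Suppose that the regret updates contain bounded martingale difference errors $\zeta_k$, and that (3), applied to the stored regrets $\theta_k$, still defines probabilities. Then $|P_k-P(z_k)|=O(|r_k|)$, where $r_k=\theta_k-\theta(z_k)$ satisfies

$$r_k=(1-\varepsilon_k)r_{k-1}+\varepsilon_k\zeta_k.$$

For step size $1/k$, the martingale strong law gives $r_k\to0$ almost surely. For constant step size, orthogonality of the errors gives $\mathbb E|r_k|\le e^{-t_k}|r_0|+c\sqrt\varepsilon$, where $c$ bounds $|\zeta_k|$. By (12), all four parts remain true if $r_0=0$. Parts 1, 2 and 4 use only windows with $t_m\to\infty$, so they remain true for any fixed $r_0$.

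*ii) Slow targets:* Use a constant step size, and let the utilities depend on a finite Markov chain $\phi_n$ with transition matrix $I+\rho A$, for a fixed generator $A$. Assume that its moves and those of the sensors are independent given the past. Regard $\phi_n$ as the action of an extra player with zero utility. Rule (3) would give this player the matrix $I$, so (12) is $O(\rho)$. Part 4 therefore holds for the enlarged game as $\varepsilon,\rho\to0$.

Now let $\rho=o(\varepsilon)$ and $n\varepsilon\to\infty$. For each fixed $\tau$, with probability tending to one, the target has not moved during the last $\lceil\tau/\varepsilon\rceil$ steps. Earlier steps have total weight at most $e^{-\tau}$. Hence the positive regrets of the sensors' empirical play, computed in the game at $\phi_n$, tend to zero in probability. So does its distance to the correlated equilibria of that game. This argument gives no rate.

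## IV. CONCLUSION

For a fixed finite game, convergence of regret matching with inertia reduces to the stationarity equation (1). The algorithm nearly satisfies this equation, near-solutions are close to solutions, and solutions lose their regret exponentially fast. The two step size regimes differ only in the treatment of one martingale, by the convergence theorem in one case and by Doob's inequality in the other.

## APPENDIX: THE INCLUSION WITHOUT MIXTURES

This Appendix is not used in the proof of Theorem 3.1. Fix a sensor $l$ with $S^l=\{0,1\}$, as in [1]. Let $\mathcal Z^l_T$ be the set of solutions of (6) on $[0,T]$ when only the products $p\otimes\sigma$ themselves are allowed.

We show that every $w\in\mathcal Z_T$ is a uniform limit of paths in $\mathcal Z^l_T$. Consequently $d(\cdot,\mathcal Z^l_T)\le d(\cdot,\mathcal Z_T)$, and the first assertions of Parts 1 and 3 also hold with $\mathcal Z^l_T$. The construction is the usual chattering argument of relaxation theory [9]. By (7), there are two cases.

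*Case 1: $V^l(w(t))>0$ for all $t$.* Then $P^l(w(t))$ is a $2\times2$ stochastic matrix different from $I$, so it has a unique stationary distribution $p(t)$. Every element of $N(w(t))$ has the form $p(t)\otimes\sigma$. Hence $w\in\mathcal Z^l_T$.

*Case 2: $\theta^l(w(t))\le0$ for all $t$.* Put $y(s)=s\,w(\log s)$ for $s\in[1,e^T]$. Then $\dot y\in\Delta$ almost everywhere and, by linearity, $\theta^l(y)\le0$.

Partition $[1,e^T]$ into intervals of length at most $h$. On each interval, write the increment of $y$ as $b_0+b_1$, where $b_j\ge0$ is supported on $\{x:x^l=j\}$. Let $\tilde y$ be the broken line that agrees with $y$ at the partition points and adds first $b_0$ and then $b_1$, with total mass increasing at unit rate. Its velocity always has the form $e_j\otimes\sigma$.

Row $j$ of $\theta^l(\tilde y)$ changes only while $b_j$ is being added. It then moves linearly between two nonpositive vectors, namely row $j$ of $\theta^l(y)$ at the two ends of the interval. Thus $\theta^l(\tilde y)\le0$ throughout.

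The path $\tilde w(t)=e^{-t}\tilde y(e^t)$ therefore has $P^l(\tilde w)=I$, so $e_j\in\nu^l(\tilde w)$. It also satisfies $\dot{\tilde w}+\tilde w=e_j\otimes\sigma$ on each piece. Hence $\tilde w\in\mathcal Z^l_T$, and $\|\tilde w-w\|\le2h$. $\blacksquare$
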